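# MINIMAX SAMPLE COMPLEXITY OF LOW-RANK ATTENTION ESTIMATION UNDER ARBITRARY MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention head scores many pairs formed from the same tokens, and a mask decides which pairs are scored. Existing minimax bounds for the score matrix spend two fresh tokens on every score. We determine what replaces the sample size when tokens are reused. For Gaussian tokens in dimension $d$ and a score matrix of rank $r$, let an adversary delete about $r$ queries and $d$ keys, or about $d$ queries and $r$ keys, and let $m$ be the number of pairs that survive. For every mask, the minimax squared Frobenius error is of order $\sigma^2rd/m$ when $m\gtrsim rd$, and even noiseless recovery is impossible when $m\lesssim rd$. For $r\ge\log d$, the upper and lower bounds differ only by constant factors in the error and in the deletion budgets. The result also holds when only the softmax weights are observed. Rank-constrained and nuclear norm penalized least squares can both fail in this setting. We attain the rate with a sequence of semidefinite programs, with no assumption on the singular values of the target.

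## 1 INTRODUCTION

An attention head assigns the score $x_i^\top Mx_j$ to a query token $x_i$ and a key token $x_j$, and its width bounds the rank of $M$ (Vaswani et al., 2017). Anonymous (2027) shows that $n$ noisy scores of independent token pairs determine a rank-$r$ matrix to squared error of order $\sigma^2rd/n$. Low rank therefore saves a factor $d/r$ in samples.

Attention does not produce independent pairs. A sequence of $N$ tokens yields up to $N^2$ scores, and the BERT experiment in that paper itself draws its pairs from a pool of 400 sentences. Causal masks, sliding windows, global tokens (Beltagy et al., 2020) and attention sinks (Xiao et al., 2024) reuse tokens in very different ways. Softmax also removes an offset from the scores of each query. This raises two questions. How many independent pairs is a given attention map worth? How many *tokens* does low rank save?

We answer both for every mask. The effective sample size is the number of pairs that survive an asymmetric deletion of queries and keys, and it depends on the rank.

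Our contributions are as follows:

- We prove a minimax lower bound for every mask in terms of this deletion number (Theorem 1).
- We prove a matching upper bound for both raw scores and softmax weights (Theorem 2). It needs no randomness, regularity or expansion of the mask, and no bound on the condition number of $M$.
- We show that windows of width $w$ require order $d+(rd/w)(1+\sigma^2/\varepsilon)$ tokens for error $\varepsilon$. The $d/r$ saving therefore disappears for long windows. Global tokens improve the rate only once their number reaches order $r$ (Theorem 3).
- The main technical tool is a uniform isometry without logarithmic loss, proved by transporting one singular direction at a time (Lemma 2).

### 1.1 Related Work

**Learning theory for attention.** Our starting point is the independent-pair analysis of Anonymous (2027). Boncoraglio et al. (2025) derive replica predictions for estimation from unmasked attention maps, with fixed sequence length and order $d^2$ sequences. Zucker et al. (2026) study nonparametric rates for unknown activations. We give finite-sample bounds that also cover a single long sequence.

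**Recovery under rank-1 measurements.** Cai and Zhang (2015) treat independent pairs. Inductive matrix completion allows features to be reused, but samples the pairs uniformly at random (Jain and Dhillon, 2013; Xu et al., 2013; Zhong et al., 2015). Its sample conditions carry additional logarithms or powers of the rank and condition number. Two-sided sketching (Tropp et al., 2017) and column-wise sensing (Nayer and Vaswani, 2023) resemble particular masks. Bhojanapalli and Jain (2014) complete matrices from deterministic patterns with a spectral gap. To our knowledge, no earlier result gives matching bounds for arbitrary patterns.

**Graph-dependent samples.** General concentration bounds for examples that share vertices have an effective sample size at most the fractional matching number, which is at most $N/2$ (Janson, 2004; Wang et al., 2017). Ours can be of order $N^2$. Chen et al. (2026) use a different graph-based effective sample size for learning with an unknown pairing.

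**Techniques.** The estimator combines singular value projection (Jain et al., 2010), the Fantope relaxation (Vu et al., 2013), and a matrix version of the leverage-reducing weights of Cohen et al. (2015). Lemma 1 adapts the moment comparisons of Haagerup and Thorbjørnsen (1999) and Buchholz (2001). Lemma 2 combines Gaussian smoothing as in Oliveira (2016), information bounds on adaptive selection (Russo and Zou, 2016), and sequential coupling (Marton, 1996; Talagrand, 1996).

## 2 MASKED BILINEAR SCORING MODEL

### 2.1 Observation Models and Parameter Class

Let $d\ge2$ and $1\le r\le d$. The tokens $x_1,\dots,x_N\sim\mathcal N(0,I_d)$ are independent and observed. A *mask* is any fixed set $E$ of ordered pairs $(i,j)$ with $i\ne j$, called edges. A batch of sequences corresponds to a disjoint union of masks. For $(i,j)\in E$, define

$$y_{ij}=x_i^\top Mx_j+\sigma\xi_{ij},\qquad p_{ij}=\frac{e^{y_{ij}}}{\sum_{j':(i,j')\in E}e^{y_{ij'}}},\tag{1}$$

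where the $\xi_{ij}$ are standard Gaussian and independent of each other and of the tokens.

The *score model* observes the $y_{ij}$. The *softmax model* observes only the $p_{ij}$. In the softmax model, a query with a single edge carries no information, so we assume that such edges have been removed from $E$.

The parameter class is $\mathcal M_r(B)=\{M:\operatorname{rank}M\le r,\ \|M\|_F\le B\}$. The loss $\|\widehat M-M\|_F^2$ equals the excess prediction risk on a fresh pair. We write $\|\cdot\|$ for Euclidean and operator norms.

### 2.2 Effective Sample Size

Define the deletion numbers

$$\rho(a,b)=\min_{|S|\le a,\ |S'|\le b}\#\{(i,j)\in E:i\notin S,\ j\notin S'\},\qquad m(a,b)=\min\{\rho(a,b),\rho(b,a)\}.\tag{2}$$

Thus $\rho(a,b)$ counts the edges that survive the worst deletion of $a$ queries and $b$ keys. Informally, the row space of $M$ must be examined by $r$ queries against $d$ keys, and the column space by $d$ queries against $r$ keys.

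## 3 LOWER BOUNDS

**Theorem 1 (Lower bound for every mask).** *Let $m_-=m(r/2,d/2)$. There is an absolute constant $c>0$ such that, in both models,*

$$\inf_{\widehat M}\sup_{M\in\mathcal M_r(B)}\Pr\left\{\|\widehat M-M\|_F^2\ge c\min\Big\{B^2,\frac{\sigma^2rd}{m_-}\Big\}\right\}\ge\frac12 .\tag{3}$$

*If $m_-\le rd/8$, the minimum can be replaced by $B^2$, even when $\sigma=0$.*

*Proof sketch.* Fix the column space of $M$. The deleted tokens leave a subspace of dimension at least $rd/4$ that only surviving edges can measure. A Gaussian prior keeps its posterior variance on half of this subspace. See Appendix A.

## 4 UPPER BOUNDS

Put $\bar r=r+\log d$.

**Theorem 2 (Upper bound for every mask).** *For each $\eta\in(0,1)$ there is a constant $C_0$, depending only on $\eta$, with the following property. Suppose that*

$$m_+:=m(C_0\bar r,\,C_0d)\ge C_0\bar rd .\tag{4}$$

*In both models and for every $M$ of rank at most $r$, the estimator of Section 4.1 with $T$ iterations satisfies, with probability at least $1-\eta$,*

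$$\|\widehat M-M\|_F^2\le C_0\left(\frac{\sigma^2rd}{m_+}+4^{-T}d\,\|M\|_F^2\right).\tag{5}$$

The second term is an optimization error. The sample condition does not depend on $T$, so this term can be made arbitrarily small on the same data. The estimator does not use $\sigma$ or $B$. It consists of maximum flows, linear algebra and $T+1$ semidefinite programs of polynomial size, which we take to be solved exactly.

For $n$ disjoint edges, Theorem 2 gives the rate $\sigma^2rd/n$ under $n\gtrsim rd+d\log d$, as in Anonymous (2027).

### 4.1 A Semidefinite Estimator

A *probe* is a list of $n$ measurements.

- In the score model, a measurement is an edge $(i,j)$, with vector $z=x_j$ and response $y_{ij}$.
- In the softmax model, it is a pair of edges $(i,j),(i,j')$, with vector $z=(x_j-x_{j'})/\sqrt2$ and response $\log(p_{ij}/p_{ij'})/\sqrt2$.

We call $i$, $j$ and $j'$ the query, key and anchor. Within a probe, no edge is used twice and no token has two different roles. A probe is *$(a,b)$-spread* if each query occurs in at most $n/a$ measurements and each key in at most $n/b$.

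For each query $i$, stack its vectors $z^\top$ and its responses, and divide both by $\sqrt n$. This gives

$$y_i=Z_iM^\top x_i+\nu\xi_i,\qquad \nu=\sigma/\sqrt n,\tag{6}$$

with independent standard Gaussian vectors $\xi_i$. Here $Z_i=F_iX_{\rm k}$, the rows of $X_{\rm k}$ are the key and anchor tokens, and $F_i$ is a fixed matrix with $F_iF_i^\top=I/n$. Let $F$ stack the $F_i$, and put $\pi_j=(F^\top F)_{jj}$. Then $\sum_j\pi_j=1$.

The constants $K,L_1,\gamma,L$ below depend only on $\eta$.

**Step 1: select probes.** Using only the mask, find either one $(Ld,Ld)$-spread probe, or a first probe that is $(Ld,Lr)$-spread and a second that is $(L\bar r,Ld)$-spread (Lemma 3). Steps 2 and 3 use the first probe. In these steps, its key and anchor tokens are multiplied by one Haar orthogonal matrix $O_0$, which replaces $M$ by $MO_0^\top$.

**Step 2: reweight and whiten.** With $q=\lceil L_1\bar r\rceil$ and $\Sigma_\Gamma=\sum_iZ_i^\top\Gamma_iZ_i$, solve

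$$\max\ \operatorname{tr}\Sigma_\Gamma\quad\text{subject to}\quad0\preceq\Gamma_i\preceq I,\quad Z_i^\top\Gamma_iZ_i\preceq\Sigma_\Gamma/q\quad\text{for all }i.\tag{7}$$

Let $\mathcal K$ be the range of $\Sigma_\Gamma$, let $J$ be the pseudoinverse of $\Sigma_\Gamma^{1/2}$, and put $B_i=\Gamma_i^{1/2}Z_iJ$. For matrices $D$ with rows in $\mathcal K$, define $\Phi(D)=(B_iD^\top x_i)_i$. Since $\Gamma_i^{1/2}Z_i$ vanishes on $\mathcal K^\perp$,

$$\widetilde y:=(\Gamma_i^{1/2}y_i)_i=\Phi(\Theta)+\nu(\Gamma_i^{1/2}\xi_i)_i,\qquad\Theta=M\Sigma_\Gamma^{1/2}.$$

**Step 3: projected gradient descent.** Put $\mathcal B=\{I,K^{-1/2}J\}\cup\{\sqrt{d/\gamma}\,B_i\}_i$ and $\bar\Sigma=I+\sum_j\pi_jx_jx_j^\top$. Let $\mathcal Q$ be the set of $Q\succeq0$ with range in $\mathcal K$ such that

$$\|AQA^\top\|\le1\ \text{ and }\ \operatorname{tr}(AQA^\top)\le r\quad(A\in\mathcal B),\qquad\operatorname{tr}(\bar\Sigma JQJ)\le K^2r.\tag{8}$$

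Starting from $\Theta_0=0$, iterate

$$Y_t=\Theta_t+\Phi^*(\widetilde y-\Phi\Theta_t),\qquad Q_t\in\arg\max_{Q\in\mathcal Q}\operatorname{tr}(Y_tQY_t^\top),\qquad\Theta_{t+1}=Y_tP_t,\tag{9}$$

where $P_t$ is the spectral projector of $Q_t$ on $[1/2,1]$.

**Step 4: regression.** If there is one probe, return $\Theta_TJO_0$. Otherwise, let $\widehat U$ be an orthonormal basis of the column space of $\Theta_T$. Fit $\widehat M=\widehat U\widehat C$ by least squares in $\widehat C$ on the second probe.

*Proof sketch of Theorem 2.* Max-flow min-cut turns (4) into spread probes. The operator $\Phi$ may annihilate rank-1 matrices, so it need not have restricted curvature. However, the constraints (8) prevent any one query from dominating the fitted row space. Every error $\Theta-\Theta_t$ is then the sum of a matrix with a fixed column space and a matrix with such a row space. Lemmas 1 and 2 show that $\Phi$ is nearly isometric on these sums, so (9) contracts from any feasible start. This recovers the column space, and Step 4 recovers the rest. Appendices B and C give the full proof.

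## 5 SAMPLE-COMPLEXITY SEPARATION

A *window mask* splits the $N$ tokens into sequences of length greater than $w$, and each token attends to at most $w$ immediate predecessors, taking all that are available. We state the consequences for the score model. For $w\ge2$, removing queries with a single edge changes only constants, so they also hold for softmax.

**Theorem 3 (Token complexity).** *Fix $\eta<1/2$, and let $r\ge\log d$ and $\varepsilon<cB^2$.*

*(a) For a window mask, the number of tokens necessary and sufficient for error $\varepsilon$ with probability $1-\eta$ over $\mathcal M_r(B)$ is, up to constant factors,*

$$d+\frac{rd}{w}\Big(1+\frac{\sigma^2}{\varepsilon}\Big).\tag{10}$$

*(b) Let $N\ge12C_0d$, and make $g$ of the tokens global by adding all edges into and out of them. Then $m_-$ and $m_+$ are both of order $Nw$ if $g\le r/2$, and both of order $N(w+g)$ if $g\ge2C_0\bar r$. If these tokens are instead sinks, added only as keys, both are of order $Nw$ for all $g\le d/2$.*

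*Proof.* A window mask has between $Nw/2$ and $Nw$ edges, and each deletion removes at most $w$. Hence $Nw/4\le m_+\le m_-\le Nw$ when $N\ge12C_0d$, while $m_-=0$ when $N\le d/2$. Theorems 1 and 2 give (a).

For (b), the budgets of $m_-$ suffice to delete $r/2$ global tokens in both roles, or $d/2$ sinks. If $g\ge2C_0\bar r$, either deletion in $m_+$ leaves at least $(g/2)(N-C_0d-1)$ global edges. Finally, $|E|\le N(w+2g)$. ∎

Put $s=1+\sigma^2/\varepsilon$. By (10), rank $r$ saves a factor of order $(w+ds)/(w+rs)$ in tokens. This is $d/r$ for $w\le rs$, and it is a constant for $w\ge ds$.

The two estimators that are optimal for independent pairs do not satisfy Theorem 2.

**Proposition 1 (Failure of the standard estimators).** *Let $\sigma=0$, $r=2$, $B=2$, and $M=uv^\top$ with unit vectors $u,v$. Let $E$ consist of the edges into and out of $g$ tokens, where $2C_0\bar r\le g\le d/64$ and $N\ge12C_0d$. Then (4) holds. However, least squares over $\mathcal M_r(B)$ has a minimizer with Frobenius error 1. With probability at least $1/2$, nuclear norm penalized least squares has Frobenius error at least $1/2$ for every positive penalty.*

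*Proof.* The count of global edges above gives (4). Let $P$ project onto the span of the $g$ tokens. For a unit vector $h$ with $Ph=0$, the matrix $M+hh^\top$ fits all scores. So does $M'=PM+(I-P)MP$, and $\mathbb E\|M'\|_*\le2\sqrt{g/d}\le1/4$. Every penalized minimizer has nuclear norm at most $\|M'\|_*$. Markov's inequality completes the proof. ∎

## 6 CONCLUSION

The deletion number (2) governs the estimation of a low-rank attention head under any mask, before or after softmax. It identifies when low rank saves tokens and when global tokens add information.

The deletion budgets in our two bounds differ by a constant factor, so the bounds can separate for a mask at a transition, such as one with exactly $r$ global tokens. For $r<\log d$, an additive logarithm remains in (4). The proofs use Gaussian tokens and noise that enters before the softmax. Other token distributions, content-dependent masks and estimation from value-aggregated outputs remain open.

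**Appendix organization.** Appendix A proves Theorem 1. Appendix B proves two Gaussian isometry lemmas, and Appendix C uses them to prove Theorem 2.

## A MINIMAX LOWER BOUNDS

*Proof of Theorem 1.* Softmax weights are functions of the scores, so it suffices to treat the score model. After transposing if necessary, $m_-=\rho(r/2,d/2)$. Let $S,S'$ attain this minimum.

Fix $U\in\mathbb R^{d\times r}$ with orthonormal columns, and put $a_i=U^\top x_i$. Draw $M=UC$, where $C$ has independent $\mathcal N(0,\tau^2)$ entries and $\tau^2=B^2/(16rd)$. Then $\Pr\{\|M\|_F>B\}\le1/16$. Given the tokens, we observe $\mathsf AC=(a_i^\top Cx_j)_{(i,j)\in E}$ in Gaussian noise.

The subspace

$$\mathcal W=\{C:\ a_i^\top C=0\ \ (i\in S),\quad Cx_j=0\ \ (j\in S')\}$$

has dimension at least $rd/4$, and only surviving edges are nonzero on it. The trace of $\mathsf A^*\mathsf A$ compressed to $\mathcal W$ is at most the sum of $\|a_i\|^2\|x_j\|^2$ over surviving edges. This sum has mean $rd\,m_-$, so it is at most $16rd\,m_-$ with probability at least $15/16$.

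On that event, at least half of the eigenvalues of the compression are at most $128m_-$. By interlacing, $\mathsf A^*\mathsf A$ has $k\ge rd/8$ such eigenvalues. The posterior of $C$ is Gaussian, and its covariance therefore has $k$ eigenvalues that are at least

$$v=\tfrac12\min\{\tau^2,\ \sigma^2/(128m_-)\}.$$

If $m_-\le rd/8$, the kernel of $\mathsf A$ has dimension at least $rd/8$, and we may take $v=\tau^2$.

By Anderson's inequality, any ball of squared radius $kv/(16e)$ has posterior mass at most $\Pr\{\chi_k^2\le k/(16e)\}\le1/4$. Hence every estimator has worst-case probability at least $\frac{15}{16}\cdot\frac34-\frac1{16}>\frac12$ of a squared error this large. ∎

## B GAUSSIAN ISOMETRIES

We use four known facts. Let $G$ be a standard Gaussian matrix with $s$ columns. For the first two, see Vershynin (2018).

- **(G1)** For $\Omega\succeq0$ and $p\ge1$, the $L^p$ norm of $\|G^\top\Omega G-(\operatorname{tr}\Omega)I_s\|$ is at most $C\sqrt{(s+p)\|\Omega\|\operatorname{tr}\Omega}+C(s+p)\|\Omega\|$.
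- **(G2)** $\mathbb E\|AG\|\le\|A\|_F+\sqrt s\|A\|$, and $\|AG\|$ has sub-Gaussian fluctuations of scale $\|A\|$.
- **(G3)** Let $H$ have at most $n$ rows and independent centered Gaussian entries. Suppose their variances are at most $v_*$, with row and column sums at most $v$. Then $\mathbb E\|H\|\le C(\sqrt v+\sqrt{v_*\log2n})$ (Bandeira and van Handel, 2016).
- **(G4)** Every law $\mu$ on $\mathbb R^N$ admits a coupling of $a\sim\mu$ and $g\sim\mathcal N(0,I)$ with $\mathbb E\|a-g\|^2\le2D_{\rm KL}(\mu\|\mathcal N(0,I))$ (Talagrand, 1996).

### B.1 A fixed column space

**Lemma 1.** *Let $S_i\succeq0$ act on a space of dimension at most $d$, with $\sum_iS_i=I$ and $\|S_i\|\le1/q$ for an integer $q$. Let $a_i\sim\mathcal N(0,I_s)$ be independent, and put $u=(s+\log d)/q$. Then*

$$\mathbb E\Big\|\sum_i(a_ia_i^\top-I)\otimes S_i\Big\|\le C(\sqrt u+u).$$

*Proof.* Call the matrix $R$, and let $p$ be even. Wick's formula gives

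$$\mathbb E\operatorname{tr}\prod_{t=1}^p(a_{i_t}a_{i_t}^\top-I)=\sum_{\mathcal P}c_{\mathcal P}\,\mathbf 1\{t\mapsto i_t\text{ is constant on the blocks of }\mathcal P\}.$$

Here $\mathcal P$ ranges over partitions of $\{1,\dots,p\}$ without singletons, and $c_{\mathcal P}\ge0$ depends only on $s$ and $\mathcal P$. Indeed, centering removes the pairings within one factor. Every other pairing contributes a power of $s$ and forces equal indices on its connected components.

Fix $\mathcal P$, and consider the sum of $S_{i_1}\cdots S_{i_p}$ over indices constant on its blocks. Give each block an auxiliary tensor factor. The sum is then a product of $p$ operators, each extended by the identity on the other factors:

- the first position of a block contributes $\sum_iS_i\otimes e_i^\top$;
- the last contributes $\sum_iS_i\otimes e_i$;
- each intermediate position contributes $\sum_iS_i\otimes e_ie_i^\top$.

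The first two have norm $\|\sum_iS_i^2\|^{1/2}\le q^{-1/2}$, and the third has norm at most $1/q$. So the sum has norm at most $\prod_{b\in\mathcal P}q^{1-|b|}$.

This bound equals the sum in the scalar case $S_1=\dots=S_q=1/q$. With $R_0=q^{-1}\sum_{i\le q}a_ia_i^\top-I$, it follows that

$$\mathbb E\operatorname{tr}R^p\le d\,\mathbb E\operatorname{tr}R_0^p\le ds\,\mathbb E\|R_0\|^p.$$

Take $p$ of order $\log(2ds)$ and apply (G1). ∎

### B.2 All spread row spaces

Concentration for a matrix of effective rank one only pays for a net of size $e^{O(d)}$, whereas rank-$k$ matrices have order $kd$ parameters. The next proof avoids this mismatch. It charges each singular direction $O(d)$ units of information, weighted by its squared singular value.

**Lemma 2.** *For each $K\ge1$ there is $C_K$ such that the following holds for $0<\gamma\le1/C_K$. Let $Z_i$ be fixed matrices with $d$ columns, let $k\ge1$, and put $\ell=\min\{k,d\}$. Suppose that, for a standard Gaussian $\Xi\in\mathbb R^{d\times\ell}$,*

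$$\sum_i\|Z_i\|_F^2\le Kd,\qquad\mathbb E\max_i\|Z_i\Xi\|^2\le\gamma.\tag{11}$$

*Call $W$ admissible if*

$$\|W\|^2\le K,\qquad\Big\|\sum_iW^\top Z_i^\top Z_iW\Big\|\le K,\qquad\max_i\|Z_iW\|^2\le K\gamma/d.$$

*Let $\mathcal L$ be a fixed linear map of norm at most 1, and let $x_i\sim\mathcal N(0,I_d)$ be independent. For fixed $D$, put $\Psi(D)=\mathcal L((Z_iD^\top x_i)_i)$ and $v(D)^2=\mathbb E\|\Psi(D)\|^2$. Then*

$$\mathbb E\sup\big|\,\|\Psi(AW^\top)\|^2-v(AW^\top)^2\big|\le C_K\gamma^{1/4},$$

*where the supremum is over $A,W\in\mathbb R^{d\times k}$ with $\|A\|_F\le1$ and $W$ admissible.*

*Proof.* Let $X$ have rows $x_i^\top$, and let $\mathcal L_i$ be the $i$th block of $\mathcal L$. Then $v(D)^2=\operatorname{tr}(D\Omega D^\top)$, where

$$\Omega=\sum_iZ_i^\top\mathcal L_i^\top\mathcal L_iZ_i\preceq\sum_iZ_i^\top Z_i .$$

Put $\theta=\gamma^{1/4}$.

**Step 1: normal form.** Let $s_1\ge\dots\ge s_\ell$ be the singular values of $A$, and put $\lambda_t^2=(\lfloor ds_t^2\rfloor+1)/d$. The $\lambda_t$ are nonincreasing, $\lambda_t\ge s_t$, and $\sum_t\lambda_t^2\le2$. There are at most $4^d$ such sequences.

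Admissibility is preserved under right multiplication by a contraction. Hence $AW^\top$ has the form $U\Lambda W'^\top$, where $\Lambda=\operatorname{diag}(\lambda_t)$, $U$ has $\ell$ orthonormal columns, and $W'$ is admissible. Let $\mathcal D$ be the compact set of all matrices of this form. On $\mathcal D$ we have $v^2\le2K$. Put $R^2=\mathbb E\sup_{\mathcal D}\|\Psi\|^2<\infty$.

Let $D=U\Lambda W^\top\in\mathcal D$, with factors that are arbitrary measurable functions of $X$. We will prove

$$\Big|\big(\mathbb E\|\Psi(D)\|^2\big)^{1/2}-\big(\mathbb E\,v(D)^2\big)^{1/2}\Big|\le C_K\theta(1+R).\tag{12}$$

**Step 2: smoothing.** Draw $d\times\ell$ standard Gaussian matrices $\Xi',\Xi$, independent of each other and of $X$. Condition $\Xi$ on the symmetric event $\max_i\|Z_i\Xi\|^2\le2\gamma$, which has probability at least $1/2$. Put

$$\widetilde U=U+\theta\Xi'/\sqrt d,\qquad\widetilde W=W+\theta\Xi/\sqrt d,\qquad\widetilde D=O\Lambda\widetilde W^\top,$$

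where $O$ is the Gram–Schmidt orthonormalization of $\widetilde U$. Lowercase letters denote columns. We always have $\max_i\|Z_i\widetilde W\|^2\le C_K\gamma/d$.

Let $e=\|\widetilde U-U\|$. If $e\le1/4$, the projection of $u_t$ on the span of $\widetilde u_1,\dots,\widetilde u_{t-1}$ has norm at most $e/(1-e)$, which gives $\|o_t-u_t\|\le8e$. This inequality is trivial for $e>1/4$. Now write

$$\widetilde D-D=(O-U)\Lambda W^\top+\theta\,O\Lambda\Xi^\top/\sqrt d.$$

The first term lies in $12e\,\mathcal D$, and $e$ is independent of $X$ with $\mathbb Ee^2\le C\theta^2$. Its images under $\Psi$ and $v$ thus have $L^2$ norms at most $C\theta R$ and $C_K\theta$.

For the second term, integrate first over $\Xi$, paying a factor 2 for the conditioning. The mean square of its image under $\Psi$ is at most

$$4\theta^2\,\mathbb E\Big\|\sum_i\frac{\|Z_i\|_F^2}{d}x_ix_i^\top\Big\|\le C_K\theta^2 .$$

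This uses (G1) and (11), which implies $\|Z_i\|_F^2\le\gamma$. The mean square of its image under $v$ is at most $4K\theta^2$. It therefore suffices to prove (12) for $\widetilde D$.

**Step 3: information in the first $t$ directions.** Condition on $\Lambda$, and let $p(\Lambda)$ be the probability of its value. Consider the reference law under which $X,\widetilde U,\widetilde W$ are independent, $X$ is standard Gaussian, and the other two have independent $\mathcal N(0,\theta^2/d)$ entries.

We bound the KL divergence of $(X,\widetilde u_{\le t},\widetilde w_{\le t})$ from this law. The matrix $X$ contributes $\log(1/p(\Lambda))$. Given $X$, the mean shifts contribute at most $td(1+K)/(2\theta^2)$. The conditioning of $\Xi$ adds at most $\log2$, because the linear term in the Gaussian log-likelihood ratio has mean zero by symmetry. The divergence is thus at most $t\,h(\Lambda)$, where

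$$h(\Lambda)=\log\frac2{p(\Lambda)}+\frac{Kd}{\theta^2},\qquad\mathbb Eh(\Lambda)\le\frac{C_Kd}{\theta^2}.$$

Put $a_t=Xo_t$, and let $\mathcal F_t$ be generated by $\Lambda,\widetilde u_{\le t},\widetilde w_{\le t},a_{<t}$. Let $\kappa_t$ be the KL divergence of the law of $a_t$ given $\mathcal F_t$ from $\mathcal N(0,I)$.

The vectors $o_1,\dots,o_t$ are orthonormal functions of $\widetilde u_{\le t}$. Under the reference law, $a_t$ is therefore standard Gaussian given $\mathcal F_t$. Data processing and the chain rule give $\sum_{s\le t}\mathbb E[\kappa_s\mid\Lambda]\le t\,h(\Lambda)$ for every $t$. Since the $\lambda_t$ are nonincreasing, summation by parts yields

$$\mathbb E\sum_t\lambda_t^2\kappa_t\le\mathbb E\Big[h(\Lambda)\sum_t\lambda_t^2\Big]\le C_Kd/\theta^2.\tag{13}$$

**Step 4: sequential transport.** Apply (G4) conditionally on $\mathcal F_t$, using fresh auxiliary randomness for each $t$. This gives $g_t$ with $\mathbb E[\|a_t-g_t\|^2\mid\mathcal F_t]\le2\kappa_t$. The earlier $g_s$ depend only on $\mathcal F_t$ and earlier auxiliary randomness. Hence $g_t$ is standard Gaussian given $\mathcal F_t$ and $g_{<t}$, and

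$$Y=\sum_t\lambda_t\,\mathcal L\big((g_{ti}Z_i\widetilde w_t)_i\big)$$

is a sum of martingale differences. Consequently,

$$\mathbb E\|Y\|^2=\mathbb E\sum_t\lambda_t^2\,\widetilde w_t^\top\Omega\widetilde w_t=\mathbb E\,v(\widetilde D)^2.$$

Replacing each $g_t$ by $a_t$ turns $Y$ into $\Psi(\widetilde D)$. By (13),

$$\mathbb E\|\Psi(\widetilde D)-Y\|^2\le\frac{C_K\gamma}{d}\,\mathbb E\sum_t\lambda_t^2\|a_t-g_t\|^2\le\frac{C_K\gamma}{\theta^2}=C_K\theta^2.$$

This proves (12).

**Step 5: completion.** Apply (12) to a measurable maximizer of $\|\Psi\|$ on $\mathcal D$. It gives $R\le\sqrt{2K}+C_K\theta(1+R)$, so $R\le C_K$ for small $\gamma$. Then apply (12) to maximizers of $\|\Psi\|^2-v^2$ and of $v^2-\|\Psi\|^2$. Both maxima are nonnegative because $0\in\mathcal D$, and both have mean at most $C_K\theta$. ∎

## C UPPER BOUNDS UNDER ARBITRARY MASKS

Constants may now depend on $\eta$. They are chosen in this order: $K$, then $L_1$ and $\gamma$, then $L$, then $C_0$. We call an event *likely* if it fails with probability at most $\eta/100$. Fewer than 100 such events are used, and Markov's inequality turns bounds on means into likely bounds. The symbol $\omega$ denotes a quantity that tends to zero as $L\to\infty$, uniformly in $d$, $r$ and the mask.

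### C.1 From deletion numbers to probes

**Lemma 3.** *Assume (4), with $C_0$ large in terms of $L$. In expected polynomial time, one can find from $E$ either*

*(i) an $(Ld,Ld)$-spread probe, or*

*(ii) an $(Ld,Lr)$-spread probe and an $(L\bar r,Ld)$-spread probe. The queries of the second do not appear in the first, and its anchors obey the same frequency bound as its keys.*

*Each probe has size $n\ge m_+/768\ge L\bar rd$.*

*Proof.* Write $m=m_+$, and let $(a,b)$ be $(C_0d,C_0\bar r)$ or its reverse. Connect a source to each query with capacity $\lceil m/a\rceil$, and each key to a sink with capacity $\lceil m/b\rceil$. Give the edges of $E$ capacity 1.

A cut that removes more than $a$ queries or more than $b$ keys costs at least $m$. By (2), so does every other cut. An integral flow therefore selects $m$ edges with query degrees at most $2m/a$ and key degrees at most $2m/b$. Call the two selections $E_1$ and $E_2$. In the score model these are our two lists.

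In the softmax model, there are two cases.

- Suppose at least half the edges of $E_2$ are the only $E_2$-edge of their query. Replace $E_1$ by these edges and discard the second list. This leads to (i).
- Otherwise, pair the edges of $E_2$ within each query. This gives a second list of at least $m/6$ measurements.

In both cases, each query with $h\ge1$ edges in $E_1$ keeps $\max\{1,\lfloor h/2\rfloor\}\ge h/3$ of them. It assigns them distinct anchors among its other edges in $E$. This gives a first list of at least $m/6$ measurements.

Now assign each token one of four roles uniformly at random: first query, second query, key or anchor. Retain the measurements whose tokens have the right roles. Each is retained with probability at least $1/64$, so the first list retains a $1/128$ fraction with probability at least $1/128$.

Each token occurs in at most $4m/C_0$ measurements of the second list. By Chebyshev's inequality, that list retains a $1/128$ fraction with probability at least $1-1/256$. Repeat until both events occur. The degree bounds give the required spread. ∎

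For an $(a,b)$-spread probe, each $\sqrt nZ_i$ is a standard Gaussian matrix with at most $n/a$ rows. For fixed $O$ with $s$ orthonormal columns, (G2) and a union bound give

$$\mathbb E\max_i\|Z_iO\|^2\le C\Big(\frac1a+\frac{s+\log n}{n}\Big).\tag{14}$$

The condition $n\ge L\bar rd$ implies $(r+\log n)/n\le\omega/d$. Taking $O=I$, for either probe it is likely that

$$\max_i\|Z_i\|^2\le\omega/\bar r.\tag{15}$$

### C.2 Reweighting and feasibility of the target

Appendices C.2–C.4 concern the first probe after rotation. Let $U,V\in\mathbb R^{d\times r}$ have orthonormal columns whose spans contain the column and row spaces of $M$. Because of the rotation, we may take $V$ to be Haar distributed and independent of the rotated tokens, the queries and the noise. Put $\Sigma=\sum_iZ_i^\top Z_i$ and $k=2r+\lceil\log n\rceil$.

**Lemma 4.** *An optimum of (7) satisfies $\operatorname{tr}(\Sigma-\Sigma_\Gamma)\le qd\max_i\|Z_i\|^2$.*

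*Proof.* Work on the range of $\Sigma$. For $\Omega\succ0$, define

$$\Gamma_i(\Omega)=(I+qZ_i\Omega^{-1}Z_i^\top)^{-1},\qquad f(\Omega)=\sum_iZ_i^\top\Gamma_i(\Omega)Z_i\succ0.$$

Both maps preserve the semidefinite order, and $Z_i^\top\Gamma_i(\Omega)Z_i\preceq\Omega/q$. Since $f(\Sigma)\preceq\Sigma$, the iterates $\Omega_0=\Sigma$ and $\Omega_{t+1}=f(\Omega_t)$ decrease. Moreover,

$$\sum_i\operatorname{tr}(I-\Gamma_i(\Omega_t))=q\operatorname{tr}(\Omega_t^{-1}\Omega_{t+1})\le qd.$$

The limits of the $\Gamma_i(\Omega_t)$ are thus feasible for (7) and satisfy the claimed bound. ∎

**Lemma 5.** *For a suitable $K$, and for $L$ large in terms of $L_1$ and $\gamma$, the following hold on an intersection of likely events.*

*(a) The $Z_i$, and hence the $\Gamma_i^{1/2}Z_i$, satisfy (11) with $\ell=\min\{2k,d\}$.*

*(b) $V^\top\Sigma_\Gamma V\succeq I/K$. In case (i) of Lemma 3, $\Sigma_\Gamma\succeq I/4$.*

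*(c) The projector $P_*$ onto the span of $\Sigma_\Gamma^{1/2}V$ belongs to $\mathcal Q$, and $\Theta P_*=\Theta$.*

*Proof.* (a) We have $\mathbb E\operatorname{tr}\Sigma=d$. Conditioning on $\Xi$ and applying (14) to its column space gives $\mathbb E\max_i\|Z_i\Xi\|^2\le(\omega/d)\,\mathbb E\|\Xi\|^2\le\omega$, where the mean is also over the tokens.

(b) Let $b\ge Lr$ be the key spread. The principal submatrix of $F^\top F$ on the keys is diagonal, since each measurement has one key. Its entries are at least $f_j/2$, where the key frequencies $f_j\le1/b$ sum to 1. By interlacing, the ordered eigenvalues of $F^\top F$ dominate the ordered $f_j/2$. Expanding $X_{\rm k}$ in an eigenbasis gives

$$\Sigma\succeq\Sigma_0:=\tfrac12\sum_jf_jg_jg_j^\top$$

for independent standard Gaussian vectors $g_j$. It is likely that $\operatorname{tr}\Sigma_0\ge d/4$, and by (G1) that $\|\Sigma_0\|\le C(1+d/b)$. Fix a small constant $c_1=c_1(\eta)$.

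Suppose first that $r>c_1d$, or that we are in case (i). Then $b\ge c_1Ld$, and (G1) makes $\Sigma\succeq I/4$ likely. By (15), the choice $\Gamma_i=I$ is feasible. Hence $\Sigma_\Gamma=\Sigma$.

Suppose instead that $r\le c_1d$. Lemma 4 and (15) give $\operatorname{tr}(\Sigma-\Sigma_\Gamma)\le d/8$. Let $\Omega$ be $\Sigma_\Gamma$ with its eigenvalues clipped at $\|\Sigma_0\|$. Eigenvalue monotonicity gives

$$\operatorname{tr}\Omega\ge\operatorname{tr}\Sigma_0-d/8\ge d/8,\qquad r\|\Omega\|\le C(c_1+1/L)d.$$

Write $V=G(G^\top G)^{-1/2}$, with $G$ standard Gaussian and independent of $\Omega$. For small $c_1$, (G1) makes $G^\top\Omega G\succeq(d/16)I$ and $\|G\|^2\le Cd$ likely. This proves (b), with $K$ depending only on $\eta$.

(c) Write $P_*=W_*W_*^\top$, where $W_*=\Sigma_\Gamma^{1/2}V(V^\top\Sigma_\Gamma V)^{-1/2}$. Part (b) and (14) give

$$\|JW_*\|^2\le K,\qquad\|B_iW_*\|^2\le K\|Z_iV\|^2\le K\omega/d\le\gamma/d.$$

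These are the norm constraints in (8). The corresponding trace constraints follow because $P_*$ has rank $r$.

If $\Pi$ projects onto $\mathcal K$, then $\operatorname{tr}(\bar\Sigma JP_*J)\le K\operatorname{tr}(V^\top\Pi\bar\Sigma\Pi V)$. The last trace has mean at most $(r/d)\,\mathbb E\operatorname{tr}\bar\Sigma=2r$, so it is likely to be at most $Kr$. Finally, $\Theta=MVV^\top\Sigma_\Gamma^{1/2}$ gives $\Theta P_*=\Theta$. ∎

### C.3 Curvature and noise events

Put $P_U=UU^\top$, and define the seminorm

$$\mathsf N(G)=\max\Big\{\|P_UG\|_F,\ \sup_{Q\in\mathcal Q}\|GQ^{1/2}\|_F\Big\}.$$

Call $\Theta'$ *feasible* if $\Theta'=\Theta'P$ for a projector $P$ with $P\preceq2Q$ for some $Q\in\mathcal Q$. Such a projector has rank at most $2r$. Every iterate in (9) is feasible.

**Lemma 6 (Curvature).** *On an intersection of likely events, every feasible $\Theta'$ satisfies*

$$\mathsf N\big((\Phi^*\Phi-I)(\Theta-\Theta')\big)\le\tfrac18\|\Theta-\Theta'\|_F .$$

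*Proof.* Condition on the keys, the anchors and $V$, and assume the conclusions of Lemma 5. For $W\in\mathbb R^{d\times k}$ with columns in $\mathcal K$, put $\|W\|_{\mathcal B}=\max_{A\in\mathcal B}\|AW\|$. Among matrices with rows in $\mathcal K$, define

$$\mathcal A_1=\{UC:\|C\|_F\le1\},\qquad\mathcal A_2=\{AW^\top:U^\top A=0,\ \|A\|_F\le1,\ \|W\|_{\mathcal B}\le1\}.$$

Fix a small absolute constant $\delta$. We first show that

$$|\langle\Phi D,\Phi D'\rangle-\langle D,D'\rangle|\le\delta\qquad\text{for all }D,D'\in\mathcal A_1\cup\mathcal A_2.\tag{16}$$

*Both in $\mathcal A_1$.* Put $a_i=U^\top x_i$ and $S_i=B_i^\top B_i$. On $\mathcal K$, the constraints (7) give $\sum_iS_i=I$ and $\|S_i\|\le1/q$. Lemma 1 gives (16) for large $L_1$. In particular, $\sum_ia_ia_i^\top\otimes S_i\preceq2I$. Taking a partial trace gives $\sum_i\|a_i\|^2S_i\preceq2rI$.

*Both in $\mathcal A_2$.* Write $D\pm D'=[A,\pm A'][W,W']^\top$. Apply Lemma 2 to the matrices $\Gamma_i^{1/2}Z_i$, with parameters $2K$ and $2k$ and with $\mathcal L=I$. The matrix $J[W,W']$ is admissible. Also $\Psi(DJ)=\Phi(D)$ and $v(DJ)=\|D\|_F$. Polarization gives (16) for small $\gamma$.

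*One in each.* Let $D\in\mathcal A_2$. Then $\langle UC,D\rangle=0$, and

$$\langle\Phi(UC),\Phi D\rangle=\langle C,\mathcal L_0\Phi D\rangle,\qquad\mathcal L_0h=\sum_ia_ih_i^\top B_i .$$

The first case gives $\|\mathcal L_0\|^2\le2$. Condition on the $a_i$. The vector $\Phi D$ is unchanged if the $U$-components of the queries are resampled, so Lemma 2 applies with $\mathcal L=\mathcal L_0/\sqrt2$. The conditional mean of $\|\mathcal L_0\Phi D\|_F^2$ is

$$\sum_i\|a_i\|^2\|DS_i\|_F^2\le\frac1q\operatorname{tr}\Big(D\sum_i\|a_i\|^2S_i\,D^\top\Big)\le\frac{2r}q .$$

Large $L_1$ and small $\gamma$ complete the proof of (16).

Now put $\Delta=\Theta-\Theta'$ and $G=(\Phi^*\Phi-I)\Delta$. We have $P_U\Delta\in\|\Delta\|_F\,\mathcal A_1$. By feasibility,

$$(I-P_U)\Delta=-(I-P_U)\Theta'\in\sqrt2\,\|\Delta\|_F\,\mathcal A_2 .$$

This decomposition does not involve the singular values of $\Theta$. By (16),

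$$\|P_UG\|_F\le3\delta\|\Delta\|_F,\qquad\|(I-P_U)GW\|_F\le3\delta\|\Delta\|_F\|W\|_{\mathcal B}.$$

For $Q\in\mathcal Q$, take $W=Q^{1/2}\Xi/\sqrt k$ with $\Xi\in\mathbb R^{d\times k}$ standard Gaussian. Then $\mathbb EWW^\top=Q$. By (8), (G2) and $k\ge r+\log n$, the mean $\mathbb E\|W\|_{\mathcal B}^2$ is at most an absolute constant. Squaring and averaging shows that $\mathsf N(G)$ is at most an absolute constant times $\delta\|\Delta\|_F$. Choose $\delta$ accordingly. ∎

**Lemma 7 (Noise).** *For $G_0=\nu\,\Phi^*((\Gamma_i^{1/2}\xi_i)_i)$, we have $\mathbb E\,\mathsf N(G_0)\le C\nu\sqrt{rd}$.*

*Proof.* First, $\mathbb E\|P_UG_0\|_F^2\le\nu^2r\,\mathbb E\sum_i\|B_i\|_F^2\le\nu^2rd$.

Next, write $G_0=\nu G_1J$ with $G_1=\sum_ix_i\xi_i^\top\Gamma_iZ_i$. The last constraint in (8) gives

$$\|G_0Q^{1/2}\|_F\le\nu K\sqrt r\,\|G_1\bar\Sigma^{-1/2}\|.$$

Given the tokens, $\xi_i$ has the law of $\Gamma_i\xi_i$ plus an independent centered Gaussian vector. By Jensen's inequality, replacing each $\Gamma_i$ by $I$ can only increase the mean of the last norm. After this replacement, $G_1=X_{\rm q}^\top HX_{\rm k}$, where $X_{\rm q}$ holds the queries and $H$ has rows $\xi_i^\top F_i$.

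Divide column $j$ of $H$ by $\max\{\pi_j,1/d\}^{1/2}$ to obtain $\widetilde H$. Its key columns and its anchor columns each form a matrix with independent entries. The variances are at most $d/n$, their row and column sums are at most 1, and their total is at most $d$. By (G3), $\mathbb E\|\widetilde H\|\le C$.

Split the columns at $\pi_j=1/d$. Let $H_{\rm light}$ contain those with $\pi_j\le1/d$. Since $\bar\Sigma\succeq I$, two applications of (G2) bound their contribution by

$$d\,\mathbb E\|H_{\rm light}\|+2\sqrt d\,\mathbb E\|H_{\rm light}\|_F\le C\sqrt d.$$

For the other columns, $\|\operatorname{diag}(\sqrt{\pi_j})X_{\rm k}\bar\Sigma^{-1/2}\|\le1$. Their contribution is therefore at most $\mathbb E\|X_{\rm q}^\top\widetilde H\|\le C\sqrt d$. ∎

### C.4 Deterministic contraction

Write $Y_t=\Theta+G$ and $e=\mathsf N(G)$. By Lemma 6, $e\le\frac18\|\Theta-\Theta_t\|_F+\mathsf N(G_0)$.

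Put $u=\|\Theta(I-Q_t)^{1/2}\|_F$. Expanding $\operatorname{tr}(Y_tQ_tY_t^\top)\ge\operatorname{tr}(Y_tP_*Y_t^\top)$, and using $\Theta P_*=\Theta=P_U\Theta$, gives

$$u^2\le-2\langle\Theta(I-Q_t),P_UG\rangle+\|GQ_t^{1/2}\|_F^2\le2ue+e^2.$$

Hence $u\le(1+\sqrt2)e$. Since $P_t\preceq2Q_t$ and $I-P_t\preceq2(I-Q_t)$,

$$\|\Theta_{t+1}-\Theta\|_F^2=\|GP_t\|_F^2+\|\Theta(I-P_t)\|_F^2\le2e^2+2u^2\le16e^2.$$

The error therefore halves at each step, up to $4\mathsf N(G_0)$. Lemma 7 and $\|\Sigma_\Gamma\|\le Kd$ make it likely that

$$\|\Theta_T-\Theta\|_F^2\le C\,\mathcal E,\qquad\mathcal E:=\frac{\sigma^2rd}{m_+}+4^{-T}d\,\|M\|_F^2.\tag{17}$$

### C.5 Completion of the proof

*Proof of Theorem 2.* In case (i) of Lemma 3, we have $\Sigma_\Gamma\succeq I/4$, so (17) gives (5).

In case (ii), put $M_\perp=(I-\widehat U\widehat U^\top)M$. Its rows lie in the span of $V$, and $M_\perp\Sigma_\Gamma^{1/2}=(I-\widehat U\widehat U^\top)(\Theta-\Theta_T)$. Lemma 5(b) and (17) give $\|M_\perp\|_F^2\le C\mathcal E$. This bound is unchanged when the rotation is undone.

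From now on, $Z_i,F,\Sigma,\nu$ refer to the second probe. Its keys and anchors are both spread, so Gershgorin's theorem gives $\|F^\top F\|\le2/(Ld)$. By (G1), it is likely that $\|\Sigma-I\|\le1/2$.

Condition on these keys and anchors and on everything used in Steps 2 and 3. The queries and noise of the second probe remain independent standard Gaussians. The basis $\widehat U$ has at most $2r$ columns. Put $a_i=\widehat U^\top x_i$. By (15) and Lemma 1, applied to $S_i=\Sigma^{-1/2}Z_i^\top Z_i\Sigma^{-1/2}$, it is likely that

$$\sum_ia_ia_i^\top\otimes Z_i^\top Z_i\succeq I/4.$$

The normal equations then give

$$\|\widehat C-\widehat U^\top M\|_F\le4\Big\|\sum_ia_i\big(x_i^\top M_\perp Z_i^\top+\nu\xi_i^\top\big)Z_i\Big\|_F.$$

The summands are independent and centered, because $a_i$ is independent of $x_i^\top M_\perp$. The mean square of the sum is at most

$$2r\sum_i\big(\|M_\perp Z_i^\top Z_i\|_F^2+\nu^2\|Z_i\|_F^2\big)\le4r\Big(\frac{\omega}{\bar r}\|M_\perp\|_F^2+\nu^2d\Big)\le C\mathcal E.$$

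Finally, $\|\widehat M-M\|_F^2=\|\widehat C-\widehat U^\top M\|_F^2+\|M_\perp\|_F^2$. Markov's inequality and a union bound over the likely events prove (5). ∎
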